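# Size-Constrained Submodular Maximization with Fewer Queries than Elements in the MapReduce and Adaptive Complexity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that maximize a monotone submodular function over $k$-subsets of $n$ elements are compared by their MapReduce (MR) rounds, their adaptivity, and their number of queries. Linear query complexity is usually treated as the final goal. We determine what can be done with less. For every budget of $q$ queries with $C\sqrt{nk\log n}\le q\le n$, the best approximation ratio is
$$\Theta\big(\min\{(q/n)^{1/3},\ (kq/n)^{1/2}\}\big).$$
This ratio is attained in four MR rounds with $O(\log n)$ adaptivity. The matching lower bound holds for centralized algorithms of unlimited adaptivity; for constant ratios it is $\Omega(n)$, with no logarithmic loss. We also show that nearly the optimal ratio needs fewer queries than there are elements. Ratio $1-1/e-\varepsilon$ is achieved with $(1-\sqrt\varepsilon/2)n$ queries, $O(1/\varepsilon)$ MR rounds and $O_\varepsilon(\log n)$ adaptivity, provided that $k\ge C\varepsilon^{-4}$ and $k=o(n/\log^3n)$.

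## 1 Introduction

Data summarization, influence maximization and many other selection tasks ask for a set of at most $k$ elements that maximizes a monotone submodular function. We refer to this problem as SMCC. The greedy algorithm has ratio $1-1/e$ (Nemhauser et al., 1978), and polynomially many value queries cannot do better (Nemhauser and Wolsey, 1978). On large inputs, greedy has three drawbacks: it needs all the data in one place, it takes $k$ sequential steps, and it makes about $nk$ queries.

| Algorithm | Ratio | MR rounds | Adaptivity | Queries |
|---|---|---|---|---|
| StochasticGreedy | $1-1/e-\varepsilon$ | – | $k$ | $n\ln(1/\varepsilon)$ |
| QuickStream | $1/(4c)-\varepsilon$ | – | $O(n/c)$ | $\lceil n/c\rceil+c$ |
| LS+PGB | $1-1/e-\varepsilon$ | – | $O(\varepsilon^{-2}\log(n/\varepsilon))$ | $O(n/\varepsilon^2)$ |
| R-DASH | $(1-1/e-\varepsilon)/2$ | 2 | $O(\varepsilon^{-4}\log k\log n)$ | $O(\varepsilon^{-4}n\log k)$ |
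| G-DASH | $1-1/e-\varepsilon$ | $O(1/\varepsilon)$ | $O(\varepsilon^{-5}\log k\log n)$ | $O(\varepsilon^{-5}n\log k)$ |
| L-Dist | $1/8$ | 2 | $O(n/\ell)$ | $O(n)$ |
| **BlockGreedy** (Alg. 2) | $1-1/e-\varepsilon$ | $O(1/\varepsilon)$ | $O(\varepsilon^{-3}\log(1/\varepsilon)\log n)$ | $(1-\sqrt\varepsilon/2)n$ |
| **GroupFilter** (Alg. 3) | $\Omega(\alpha)$ | 4 | $O(\log n)$ | $O((\alpha^3+\alpha^2/k)n)$ |
| **Lower bound** (Thm. 3) | $\alpha\ge 6k/n$ | any | any | $\Omega((\alpha^3+\alpha^2/k)n)$ |

*Table 1: Comparison with StochasticGreedy (Mirzasoleiman et al., 2015), QuickStream (Kuhnle, 2021), LS+PGB (Chen et al., 2021), and R-DASH, G-DASH and L-Dist (Chen et al., 2022), on $\ell$ machines. Our query bounds omit an additive $\tilde O_\varepsilon(\sqrt{nk})$. Like L-Dist, our algorithms support $k=O(n/(\ell^2\log n))$. BlockGreedy also needs $k=\Omega(\varepsilon^{-4})$.*

**Distributed and Parallelizable Algorithms for SMCC.** The MR model addresses the first drawback, and the adaptive complexity model addresses the second. Chen et al. (2022) brought the two together by proving that low-adaptive procedures can satisfy the consistency property of Barbosa et al. (2016). Their algorithms leave a choice. G-DASH is parallelizable and has nearly the optimal ratio, but it makes superlinearly many queries. L-Dist makes linearly many queries, but it has ratio $1/8$ and is sequential on each machine.

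**The Cost in Queries.** Oracle calls often dominate the running time, so the constant in front of $n$ matters. The best centralized bound we know for ratio $1-1/e-\varepsilon$ is $n\ln(1/\varepsilon)$. With $q<n$ queries, the known ratio decays linearly in $q/n$ (Kuhnle, 2021), and the known lower bounds do not say whether this is necessary. This raises two questions.

*Q1: Can nearly the optimal ratio be obtained in a constant number of MR rounds, with logarithmic adaptivity, and with at most one query per element on average? Q2: What is the best ratio for a given budget of queries, and does it get worse if the algorithm must be distributed and parallelizable?*

### 1.1 Contributions

Our first contribution answers Q1 when $k$ is at least a constant depending on $\varepsilon$. BlockGreedy has ratio $1-1/e-\varepsilon$ and makes at most $(1-\sqrt\varepsilon/2)n$ queries over all machines together. With other parameters, it has ratio $\alpha-\varepsilon$ with $(\alpha+\varepsilon)n$ queries, for any $\alpha\le2-\sqrt2\approx0.586$. In this range, the number of elements it reads is optimal, including the leading constant. The data may be partitioned arbitrarily, and only $\tilde O(\sqrt{nk}/\varepsilon)$ elements are communicated.

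Our second contribution answers Q2 up to absolute constant factors (Theorem 4). Unless $k$ is small, the best ratio decays as the *cube root* of $q/n$. The algorithm, GroupFilter, saves one factor of $\alpha$ by sampling. It saves two more by testing about $1/\alpha^2$ elements in each query. It uses four MR rounds and $O(\log n)$ adaptive rounds, so distribution and parallelism cost only a constant factor.

Our third contribution is the lower bound that completes this answer. Its main term, $\Omega(\alpha^3n)$, holds already for additive functions. The good elements are hidden in bounded noise. The key step (Lemma 9) shows that $q$ adaptive, exact subset sums carry only $O(q)$ total Fisher information about shifts of the coordinates.

### 1.2 Organization

Section 2 gives the procedures from which our algorithms are built. Section 3 analyzes BlockGreedy, and Section 4 analyzes GroupFilter. Section 5 proves the lower bound and derives the optimal tradeoff.

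### 1.3 Preliminaries

Let $f:2^{\mathcal N}\to\mathbb R^+$ be monotone and submodular, with $|\mathcal N|=n\ge2$. Write $\Delta(x\mid S)=f(S\cup\{x\})-f(S)$. We assume $f(\emptyset)=0$, since a guarantee for $f-f(\emptyset)$ implies the same guarantee for $f$. Let $\mathrm{OPT}(C)$ be the largest value of a subset of $C$ of size at most $k$, and let $\mathrm{OPT}=\mathrm{OPT}(\mathcal N)$. An algorithm has ratio $\alpha$ if its output satisfies $\mathbb E f(S)\ge\alpha\,\mathrm{OPT}$ on every instance. Query counts are also expectations, and queries may be infeasible sets.

Fix an optimal set $O$ with $|O|=k$, and order it. As in Mirrokni and Zadimoghaddam (2015), we split its value along this order. Let $O_{<o}$ be the elements before $o$, and put $\omega_o(S)=\Delta(o\mid S\cup O_{<o})$. For $S\subseteq S'$ and $O'\subseteq O$, submodularity and telescoping give
$$0\le\omega_o(S')\le\omega_o(S)\le\Delta(o\mid S),\qquad \sum_{o\in O}\omega_o(S)\ge \mathrm{OPT}-f(S),\qquad \sum_{o\in O'}\omega_o(\emptyset)\le f(O').\tag{1}$$

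**MapReduce Model.** The elements are stored on $\ell$ machines, each with room for $\Psi=\Theta(n/\ell)$ elements. In one round, a machine evaluates $f$ on sets of elements that it holds and sends $O(\Psi)$ elements. The machines share random bits, and one of them is called primary. Throughout Sections 2–4,
$$s=\big\lceil\sqrt{3nk\ln n}\,\big\rceil\qquad\text{and}\qquad k\le \frac{c_0\,n}{\ell^2\ln n},$$
where $c_0$ is a small absolute constant. Then $n$ is large, $n\ge8s$, and $O(s+k\ell)$ elements fit on one machine. Taking $\ell=1$ gives a centralized algorithm.

**Adaptive Complexity.** The adaptivity of an algorithm is its number of sequential rounds of queries, where each query depends only on answers from earlier rounds.

### 1.4 Related Work

**MapReduce Algorithms.** Kumar et al. (2015) introduced pruning against a random sample, and Lemma 1 is a form of their argument. Liu and Vondrák (2019) used this method to reach $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ rounds. Barbosa et al. (2015, 2016) and Mirrokni and Zadimoghaddam (2015) exploit the fact that an unselected element does not affect a greedy run. Chen et al. (2022) carried this property over to low-adaptive thresholding, and Lemma 4 is a variant of it. The stages of BlockGreedy are modeled on their MED framework, which builds a solution in pieces of size $k/m$.

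**Parallelizable Algorithms.** Balkanski and Singer (2018) showed that a constant ratio needs $\Omega(\log n/\log\log n)$ adaptive rounds. Many low-adaptive algorithms combine the descending thresholds of Badanidiyuru and Vondrák (2014) with random batches (Fahrbach et al., 2019; Breuer et al., 2020; Chen et al., 2021). Algorithm 1 is a simple member of this family.

**Fast Algorithms.** Sampling gives $O(n\log(1/\varepsilon))$ queries (Mirzasoleiman et al., 2015; Buchbinder et al., 2017). Ratio $1/4$ is possible with exactly $n$ queries (Kuhnle, 2021; Balkanski et al., 2024). Kuhnle (2021) goes below $n$ by treating groups of elements as single elements. Feldman et al. (2017) showed that subsampling need not harm greedy on extendible systems. Splitting a random order into windows is a tool from streaming (Agrawal et al., 2019; Liu et al., 2021); see Abdi et al. (2026) for recent work on the related secretary problem. The bisection in GroupFilter resembles adaptive compressed sensing (Malloy and Nowak, 2014).

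**Lower Bounds.** For a fixed ratio, Kuhnle (2021) and Li et al. (2022) proved that $\Omega(n/k)$ queries are needed. Our term $\alpha^2n/k$ comes from their construction. (Li et al. state the bound as $\Omega(\alpha n/k)$. For guarantees in expectation, Theorems 2 and 3 show that this term is quadratic in $\alpha$.) Li et al. also proved $\Omega(n/\log n)$ for $k=\Theta(n)$. Peng and Rubinstein (2025) proved $n/\mathrm{polylog}(n)$ for every $k=o(n)$, even for additive functions. Limits on adaptive sensing under Gaussian noise are due to Arias-Castro et al. (2013). Our noise must be bounded, since otherwise it would create negative weights and good solutions of its own.

## 2 Low-Adaptive Procedures

### 2.1 Filtering Against a Sample (Filter)

Both of our algorithms begin by sending each element to the primary machine independently with probability $s/n$. Call the sample $Z$, and define
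$$\theta(S)=\max_{z\in Z}\Delta(z\mid S),$$
with $\theta\equiv0$ if $Z$ is empty. This value cannot increase as $S$ grows. We call $Z$ *representative* if $|Z|\le2s$ and, for every $S$ with $|S|\le k$, at most $s$ elements $x$ satisfy $\Delta(x\mid S)>\theta(S)$.

**Lemma 1.** *$Z$ is representative with probability $1-O(1/s)$.*

*Proof.* Fix $S$, and fix $s$ elements with the largest gains to $S$. If more than $s$ gains exceed $\theta(S)$, then $Z$ misses all of these elements. This has probability at most $e^{-s^2/n}\le n^{-3k}$. There are at most $n^{2k}$ sets $S$. Finally, $\Pr(|Z|>2s)\le1/s$ by Chebyshev's inequality. ∎

The procedure Filter$(X,S)$ works as follows. The primary machine broadcasts $S$, $f(S)$ and $\theta(S)$. The machines then return $\{x\in X:\Delta(x\mid S)>\theta(S)\}$. This takes two MR rounds, two adaptive rounds and $|X|+|Z|+1$ queries. If $|Z|>2s$, or if more than $s$ elements would be returned, the calling algorithm stops and outputs $\emptyset$. This never happens when $Z$ is representative.

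### 2.2 A Set that Makes Most Gains Small (Anchor)

We use two known procedures, with their accuracy parameter set to $1/5$.

**Lemma 2** (Chen et al., 2021, Theorems 1 and 2). *On a ground set $C$, each procedure below has adaptivity $O(\log|C|)$, makes $O(|C|)$ expected queries, returns at most $k$ elements, and succeeds with probability at least $1-1/|C|$. On success:*

1. *LinearSeq returns $Y$ with $7f(Y)\ge\mathrm{OPT}(C)$.*
2. *ThresholdSeq with threshold $\tau>0$ returns $A$ with $f(A)\ge\frac23\tau|A|$. If $|A|<k$, then $\Delta(x\mid A)<\tau$ for all $x\in C$.*

We pad $C$ with dummy elements to size at least $s$, so each call fails with probability at most $1/s$.

The procedure Anchor$(Z)$ computes $Y=\text{LinearSeq}(Z)$. It then obtains $A$ from ThresholdSeq on $Z$ with $\tau=14f(Y)/k$, or sets $A=\emptyset$ if $f(Y)=0$. It returns $(Y,A)$.

**Lemma 3.** *If the calls succeed, then $f(A)\le7f(Y)$ and $k\theta(A)\le14f(Y)$.*

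*Proof.* We have $f(A)\le\mathrm{OPT}(Z)\le7f(Y)$. If $f(Y)=0$, all gains in $Z$ are zero. Otherwise $|A|=k$ would give $f(A)\ge\frac{28}3f(Y)$, a contradiction. So $|A|<k$, and $\theta(A)\le\tau$. ∎

### 2.3 Consistent Batch Thresholding (BatchThreshold)

> **Algorithm 1: BatchThreshold$(S,C,b)$**
>
> **Input:** solution $S$, candidates $C$, budget $b$, thresholds $\tau_1\ge\dots\ge\tau_L\ge0$, error $\varepsilon$, independent uniform permutations $\sigma_1,\sigma_2,\dots$ of $\mathcal N$
>
> 1. Set $r\gets\max\{1,\lfloor\varepsilon b/(3L(1+\ln n))\rfloor\}$.
> 2. For $j=1,\dots,L$, while fewer than $b$ elements have been picked and $V=\{x\in C:\Delta(x\mid S)>\tau_j\}$ is nonempty:
>    - Order $V$ by the next unused permutation.
>    - Let $b'$ be the remaining budget. Pick the first $\min\{r,b',|V|\}$ elements of $V$, and add them to $S$ in this order.
> 3. Return $S$.

A pick at level $j$ is *good* if its gain, relative to everything added before it, exceeds $\tau_j$. Otherwise it is *bad*. The algorithm never checks which picks are good, which makes consistency easy to prove.

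#### 2.3.1 Analysis of Consistency

**Lemma 4.** *Fix the permutations. Let $S^-$ be the output on candidates $C$, and consider the run on $C\cup\{o\}$. If this run does not pick $o$, its output is $S^-$. If it does, its solution just before picking $o$ is a subset of $S^-$.*

*Proof.* Suppose the two runs are in the same state. Their sets $V$ differ at most by $o$. If they differ and $o$ is not in the batch, then at least $\min\{r,b'\}$ elements precede $o$. Both runs then pick the same batch and remain in the same state. If $o$ is in the batch, the other run also picks the elements that precede it. ∎

#### 2.3.2 Analysis of Guarantees

**Lemma 5.** *BatchThreshold has $O(L\log(n)/\varepsilon)$ adaptive rounds, each with at most $|C|+1$ queries. With probability at least $1-1/n$, at most $\varepsilon b$ picks are bad.*

*Proof.* There are at most $b/r\le6L(1+\ln n)/\varepsilon$ batches of size $r$. Every other batch exhausts a level or the budget. This proves the first claim.

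If $r=1$, every pick is good. Otherwise put $\Lambda=rL(1+\ln n)\le\varepsilon b/3$. Consider a batch drawn from $V$, and let $V^+$ be the candidates still above the threshold after it. Each pick is uniform among the unpicked elements of $V$, and all of $V^+$ is above the threshold at that time. So the conditional probability $p_t$ that pick $t$ is bad satisfies $p_t\le(|V|-|V^+|)/|V|$ on every run.

Over the batches of one level, these fractions sum to at most $1+\ln n$. Hence $\sum_tp_t\le\Lambda$ on every run. Let $N_t$ count the bad picks among the first $t$. Then $2^{N_t}\exp(-\sum_{u\le t}p_u)$ is a supermartingale. By Markov's inequality, there are more than $3\Lambda$ bad picks with probability at most $e^\Lambda8^{-\Lambda}\le e^{-\Lambda}\le1/n$. ∎

## 3 BlockGreedy: Nearly the Optimal Ratio with Fewer than $n$ Queries

**Description.** BlockGreedy runs $m$ stages. Each stage reads a random $y$-fraction of the ground set in $T$ disjoint blocks, one block per *phase*. An element of a block is queried once, and only the few that pass the filter are examined again.

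We will show that a stage multiplies the gap to $\mathrm{OPT}$ by $1-y$. Drawing the blocks independently would give only about $e^{-y}$. To obtain the better factor, the early phases of a stage receive larger budgets. The extra picks pay for optimal elements that were read and passed over, since these do not appear in the later blocks of the stage.

> **Algorithm 2: BlockGreedy$(f,k,\varepsilon,m,y)$**
>
> 1. Set $T\gets\lceil y/\varepsilon\rceil$, $\delta\gets y/T$, $t_i\gets1-i\delta$, and $b_i\gets\lfloor\delta k\,t_i/t_T\rfloor$.
> 2. Draw $Z$, and compute $(Y,A)\gets\text{Anchor}(Z)$.
> 3. Put each element in $X_0$ independently with probability $\varepsilon$. Compute $W_0\gets\text{Filter}(X_0,A)$, $Y'\gets\text{LinearSeq}(W_0)$, and $\Gamma\gets\max\{f(Y),f(Y')\}$.
> 4. Set $L\gets1+\lceil\log_{1+\varepsilon}(448/\varepsilon^3)\rceil$ and $\tau_j\gets\frac{448\,\Gamma}{\varepsilon^2k}(1+\varepsilon)^{1-j}$ for $j\le L$. Set $S\gets\emptyset$.
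> 5. Repeat $m$ times:
>    - Give each element a fresh independent label, equal to each of $1,\dots,T$ with probability $\delta$, and to $\infty$ otherwise. Let $X_i$ be the elements with label $i$.
>    - For $i=1,\dots,T$: compute $W_i\gets\text{Filter}(X_i,S)$, and then, on the primary machine, $S\gets\text{BatchThreshold}(S,Z\cup W_i,b_i)$.
> 6. Return $S$.

**Theorem 1.** *Let $0<\varepsilon\le1/4$ and $k\ge\varepsilon^{-4}$. Let $m\ge1$ be an integer and let $y\in[\varepsilon,1)$ satisfy $m(y-y^2/2)\le1-y$. BlockGreedy returns a feasible set $S$ with $O(1/\varepsilon)$ MR rounds, $O(\varepsilon^{-3}\log(1/\varepsilon)\log n)$ adaptive rounds, $O(s/\varepsilon)$ communication, and*
$$(my+\varepsilon)\,n+O\big(s\,\varepsilon^{-3}\log(1/\varepsilon)\log n\big)$$
*queries, such that*
$$\mathbb Ef(S)\ge\big(1-(1-y)^m-O(\varepsilon)\big)\mathrm{OPT}.$$
*All hidden constants are absolute.*

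### 3.1 Analysis of Query Complexity and Adaptivity

The hypothesis on $m$ and $y$ gives $my\le1$ and $t_T=1-y\ge\sqrt2-1>2/5$. Also $\varepsilon/2\le\delta\le\varepsilon$, so there are $mT=my/\delta\le2/\varepsilon$ phases. The output is feasible because
$$m\sum_{i=1}^Tb_i\le\frac{mk}{1-y}\int_0^y(1-t)\,dt\le k.$$
The sets passed to Filter have expected total size $(\varepsilon+my)n$. Each phase communicates $O(s+k\ell)=O(s)$ elements and calls BatchThreshold on at most $3s$ candidates. Since $L=O(\varepsilon^{-1}\log(1/\varepsilon))$, the resource bounds follow from Lemmas 2 and 5.

### 3.2 Analysis of Approximation Ratio

Since $\Gamma\le\mathrm{OPT}$, the lowest threshold satisfies $\tau_L\le\varepsilon\,\mathrm{OPT}/k$. We first check that the highest threshold is high enough. Put $h=\lceil\varepsilon k/8\rceil$. As $\varepsilon k\ge64$, we have $h\le b_i/2$ for every $i$.

**Lemma 6.** *With probability $1-O(\varepsilon)$, the sample $Z$ is representative, and there is no sequence of $h$ elements in which each has gain greater than $\tau_1$ relative to its predecessors.*

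*Proof.* Fix a sequence of $h$ distinct elements whose smallest gain $\gamma$ is as large as possible. By submodularity, any $j$ of its elements have value at least $j\gamma$. With probability at least $1-e^{-\varepsilon h/8}=1-O(\varepsilon)$, the set $X_0$ contains at least $\varepsilon h/2$ of them.

Except with probability $O(1/s)=O(\varepsilon)$, the sample is representative and the calls in Lines 2 and 3 succeed. When all these events hold, Lemma 3 gives
$$\varepsilon h\gamma/2\le\mathrm{OPT}(X_0)\le f(A)+k\theta(A)+\mathrm{OPT}(W_0)\le28\,\Gamma .$$
Thus $\gamma\le\tau_1$. ∎

From now on, fix an outcome of Lines 1–4 for which the conclusion of Lemma 6 holds. Consider one stage. Let $S_0$ be the solution at its start, let $S_i$ be the solution after phase $i$, and put $G_i=f(S_i)-f(S_{i-1})$.

For $o\in O\cap X_i$, define a weight $\pi_o$ as follows.

- If $o$ is picked in phase $i$, then $\pi_o$ is the value of $\omega_o$ on the solution just before that pick.
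- Otherwise we call $o$ *missed*, and set $\pi_o=\omega_o(S_i)$.

Let $P_i$ and $M_i$ be the total weights of the picked and the missed elements of $O\cap X_i$. Finally, put
$$R_i=\mathrm{OPT}-f(S_i)-\sum_{j\le i}M_j .$$

**Lemma 7.** $\ \mathbb E[P_i+M_i]\ge(\delta/t_i)\,\mathbb E R_i$.

*Proof.* Fix $o\in O$ and all randomness except the label of $o$ in this stage. Compare the run in which this label is $i$ with a run in which it exceeds $i$. They agree before phase $i$. In phase $i$, their candidate sets differ at most by $o$. By Lemma 4 and (1), the weight $\pi_o$ in the first run is at least $\omega_o(S_i)$ in the second.

The label equals $i$ with probability $\delta$ and exceeds $i$ with probability $t_i$. Summing over $o$,
$$\mathbb E[P_i+M_i]\ge\frac{\delta}{t_i}\,\mathbb E\sum_{o:\ \mathrm{label}(o)>i}\omega_o(S_i).$$
An element with label at most $i$ has $\omega_o(S_i)=0$ if it was picked, and $\omega_o(S_i)\le\pi_o$ if it was missed. So by (1), the last sum is at least $R_i$. ∎

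The next lemma shows that a phase earns the picked weight once and the missed weight $\beta_i$ times, where $\beta_i=t_{i-1}/t_T\in[1,5/2]$.

**Lemma 8.** *There are random variables $E_i\ge0$ with $G_i\ge P_i+\beta_iM_i-E_i$, whose expectations, summed over all phases of all stages, total $O(\varepsilon)\mathrm{OPT}$.*

*Proof.* Call a phase *regular* if $|O\cap X_i|\le(1+\varepsilon)\delta k$ and at most $\varepsilon b_i$ picks are bad. By the Chernoff bound and Lemma 5, a phase is irregular with probability at most $e^{-\varepsilon^2\delta k/3}+1/n=O(\varepsilon^2)$. In that case take $E_i=\frac52\mathrm{OPT}$, which suffices by (1). Irregular phases contribute $O(\varepsilon)\mathrm{OPT}$ in total.

Now consider a regular phase. If it makes all $b_i$ picks, let $\tau^*$ be the threshold of the last one. Otherwise let $\tau^*=0$. In the first case there are at least $h$ good picks, so by Lemma 6 the last pick is not at level 1, and the preceding level was exhausted. In the second case, level $L$ was exhausted. In both cases,
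$$\Delta(x\mid S_i)\le\kappa:=(1+\varepsilon)\tau^*+\varepsilon\,\mathrm{OPT}/k\qquad\text{for all }x\in Z\cup W_i.\tag{2}$$

*The gain.* Let $N_P$ and $N_M$ count the picked and the missed elements of $O\cap X_i$. We have $b_i\ge\beta_i\delta k-O(\varepsilon\delta k)$. So if all $b_i$ picks are made, the number of good picks outside $O\cap X_i$ is at least
$$(1-\varepsilon)b_i-N_P\ge\beta_i(N_P+N_M)-N_P-O(\varepsilon\delta k)\ge\beta_iN_M-O(\varepsilon\delta k).$$
Each of these gains at least $\tau^*$, and each picked $o\in O\cap X_i$ gains at least $\pi_o$. Moreover $G_i\ge(1-\varepsilon)b_i\tau^*$, so $\delta k\tau^*=O(G_i)$. Therefore
$$G_i\ge P_i+\beta_iN_M\tau^*-O(\varepsilon G_i).\tag{3}$$
This also holds when $\tau^*=0$.

*The missed weight.* A missed $o\in W_i$ has $\pi_o\le\kappa$ by (2). For the others, define
$$d_{o,i}=\min\{\omega_o(\emptyset),\theta(S_{i-1})\}-\min\{\omega_o(\emptyset),\theta(S_i)\}\ge0,\qquad D_i=\sum_{o\in(O\cap X_i)\setminus W_i}d_{o,i}.$$
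A missed $o\notin W_i$ failed the filter, so
$$\pi_o\le\min\{\omega_o(\emptyset),\theta(S_{i-1})\}\le d_{o,i}+\theta(S_i)\le d_{o,i}+\kappa .$$
Hence $M_i\le N_M\kappa+D_i$. Together with (3), this lets us take
$$E_i=O(\varepsilon G_i+\varepsilon\delta\,\mathrm{OPT}+D_i).$$

*Summing the errors.* Over all phases of all stages, the gains sum to at most $\mathrm{OPT}$, and the $\delta$'s sum to at most 1. It remains to bound the $D_i$. Use the coupling from Lemma 7. If $o$ has label $i$ and fails the filter, the two runs agree through phase $i$. Thus
$$\mathbb ED_i\le\delta\sum_{o\in O}\mathbb E[d_{o,i}\mid\mathrm{label}(o)>i]\le\tfrac52\,\delta\sum_{o\in O}\mathbb E\,d_{o,i}.$$
All stages use the same $Z$. So for each $o$, the terms $d_{o,i}$ telescope over the whole run to at most $\omega_o(\emptyset)$. The total is at most $\frac52\varepsilon\,\mathrm{OPT}$. ∎

*Proof of Theorem 1.* By definition, $R_{i-1}=R_i+G_i+M_i$. Lemmas 7 and 8 give
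$$\mathbb ER_{i-1}\ge\Big(1+\frac\delta{t_i}\Big)\mathbb ER_i+\beta_i\,\mathbb EM_i-\mathbb EE_i .$$
Here $1+\delta/t_i=t_{i-1}/t_i$. Dividing by $\beta_i\ge1$,
$$\frac{t_T}{t_{i-1}}\,\mathbb ER_{i-1}\ge\frac{t_T}{t_i}\,\mathbb ER_i+\mathbb EM_i-\mathbb EE_i .$$
Sum over $i=1,\dots,T$. The missed weights cancel against those in $R_T$, leaving
$$\mathbb E[\mathrm{OPT}-f(S_T)]\le(1-y)\,\mathbb E[\mathrm{OPT}-f(S_0)]+\sum_i\mathbb EE_i .$$
Apply this to the $m$ stages in turn, and bound the total error by Lemma 8. The failure event of Lemma 6 costs another $O(\varepsilon)\mathrm{OPT}$. ∎

**Corollary 1.** *Fix $0<\varepsilon\le1/10$. Suppose $k\ge C\varepsilon^{-4}$ for a large absolute constant $C$, and $k=o(n/\log^3n)$. For large $n$, each of the following is achieved with $O(1/\varepsilon)$ MR rounds and $O_\varepsilon(\log n)$ adaptivity:*

1. *ratio $1-1/e-\varepsilon$ with at most $(1-\sqrt\varepsilon/2)n$ queries;*
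2. *ratio $\alpha-\varepsilon$ with at most $(\alpha+\varepsilon)n$ queries, for any $\alpha\in[\varepsilon,2-\sqrt2]$.*

*Proof.* Apply Theorem 1 with accuracy a small constant times $\varepsilon$. The term involving $s$ is $o(n)$. For the second part, take $m=1$ and $y=\alpha$.

For the first part, take $m=\lceil(7\varepsilon)^{-1/2}\rceil$ and
$$1-y=\frac{\sqrt{m^2+1}-1}{m}=e^{-\operatorname{arsinh}(1/m)}.$$
Then $m(y-y^2/2)=1-y$. Since $\operatorname{arsinh}x\ge x-x^3/6$,
$$(1-y)^m\le e^{-1+1/(6m^2)}\le\frac1e+\frac1{14m^2}\le\frac1e+\frac\varepsilon2 .$$
Finally,
$$my=1-\frac1{m+\sqrt{m^2+1}}\le1-\frac1{2m+1/2}\le1-0.64\sqrt\varepsilon.\qquad∎$$

In the second part, the queries involve at most $(\alpha+\varepsilon)n$ distinct elements with high probability. This is optimal up to the $\varepsilon$ terms. To see this, let $f(S)=|S\cap O|$ for a uniformly random $k$-set $O$. An algorithm whose queries involve at most $t$ elements meets at most $tk/n$ elements of $O$ in expectation, and guesses at most $k^2/n$ more. Its ratio is therefore at most $(t+k)/n$. To use substantially fewer than $\alpha n$ queries, an algorithm must put several new elements into one query.

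## 4 GroupFilter: Four MR Rounds with Sublinear Query Complexity

**Description.** After Anchor, almost every element has gain at most $\theta(A)$. A random group of $g$ such elements may have gain as large as $g\theta(A)$, but this gain fluctuates by only $O(\theta(A)\sqrt g)$. One element with a larger gain can therefore be noticed by comparing its group with an independent control group. It can then be located by bisection.

The rest of the group could hide such an element by covering its value. However, a group of small value cannot hide a large part of $O$.

For a sequence $x$ and an index set $I$, write $x_I=\{x_j:j\in I\}$.

> **Algorithm 3: GroupFilter$(f,k,p)$**
>
> 1. Let $g$ be the largest power of two that is at most $\min\{p^{-2},\,k/p,\,n/(8s)\}$.
> 2. Draw $Z$. Compute $(Y,A)\gets\text{Anchor}(Z)$ and $\lambda\gets2\theta(A)\sqrt g$. Broadcast $A$ and $\lambda$.
> 3. Run $\lceil pn/g\rceil$ independent trials in parallel, spread evenly over the machines. A trial draws $x_1,\dots,x_g,x'_1,\dots,x'_g$ independently and uniformly from $\mathcal N$, and tests the interval $\{1,\dots,g\}$.
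>    - An interval $I$ is *positive* if $f(A\cup x_I)>f(A\cup x'_I)+\lambda$.
>    - If a tested interval is positive and $|I|>1$, test both of its halves in parallel.
>    - If a tested interval $\{j\}$ is positive, send $x_j$ to the primary machine.
> 4. Let $W$ be the set of elements received. Return the better of $Y$ and $\text{LinearSeq}(W)$.

**Theorem 2.** *Let $1/n\le p\le1$. GroupFilter returns a feasible set $S$ with four MR rounds, $O(\log n)$ adaptive rounds and $O(p^3n+p^2n/k+s)$ queries, such that $\mathbb Ef(S)\ge p\,\mathrm{OPT}/250$.*

*Proof.* Condition on an outcome of Line 2 in which $Z$ is representative and Anchor succeeds. The other outcomes have probability $O(1/s)$, so they add only $O(n/s)=O(s)$ expected queries in Lines 3 and 4.

Write $\theta=\theta(A)$. Call $x$ *heavy* if $\Delta(x\mid A)>\theta$, and *light* otherwise. At most $s$ elements are heavy.

Fix a nonempty index set $J$, and condition on all of $x_J$ and $x'_J$ being light. The difference $f(A\cup x_J)-f(A\cup x'_J)$ is then a function of $2|J|$ independent draws, and it has mean zero by symmetry. Changing one draw changes it by at most $\theta$. McDiarmid's inequality gives
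$$\Pr\big(f(A\cup x_J)-f(A\cup x'_J)>\lambda\ \big|\ \text{all light}\big)\le e^{-4g/|J|}.\tag{4}$$
The same bound holds with $x$ and $x'$ exchanged. If $\theta=0$, the difference is zero and (4) is trivial.

**Query Complexity and Adaptivity.** A trial makes two queries, plus at most four for each positive dyadic interval. By (4), the expected number of positive intervals with only light draws is at most $\sum_{i\ge0}2^ie^{-4\cdot2^i}<1$. A trial has at most $2gs/n$ heavy draws in expectation, and each lies in $1+\log_2g$ intervals. Since $p\log(2g)=O(1)$ and $gs\le n$, the expected total is
$$O(pn/g+s)=O(p^3n+p^2n/k+s).$$
Bisection takes $1+\log_2g$ adaptive rounds, and the other steps take $O(\log n)$.

The four MR rounds route $Z$ and the draws, run Anchor, run the trials, and run LinearSeq. Only heavy elements are reported, because $\lambda\ge\theta$. By the Chernoff bound, except with probability $e^{-\Omega(\sqrt n)}$, each machine sends $O(\Psi)$ draws and the primary machine receives $O(s)$ reports. If these limits are exceeded, the algorithm outputs $\emptyset$. We first analyze the algorithm without the limits.

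**Approximation Ratio.** If $f(Y)\ge p\,\mathrm{OPT}/210$, then $Y$ is good enough. Otherwise, Lemma 3 and the choice of $g$ give
$$f(A)+g\theta+3\lambda k\le\Big(7+\frac{14g}k+84\sqrt g\Big)f(Y)\le\frac{105}{p}f(Y)\le\frac{\mathrm{OPT}}2.\tag{5}$$

Fix a trial and a position $j$. Let $\mathcal E_j$ be the event that all draws other than $x_j$ are light, and that
$$f(A\cup x'_{I\setminus\{j\}})\le f(A\cup x_{I\setminus\{j\}})+\lambda\quad\text{for every dyadic }I\ni j.$$
By (4), $\Pr(\mathcal E_j)\ge(1-2gs/n)(1-\sum_{i\ge0}e^{-4\cdot2^i})\ge2/3$.

Put $B_j=A\cup x_{\{1,\dots,g\}\setminus\{j\}}$. For $o\in O$, let $\mathcal F_{j,o}$ be the event that $\mathcal E_j$ holds and $\omega_o(B_j)>3\lambda$. This event is independent of $x_j$. By symmetry, its probability $a_o$ does not depend on $j$. On $\mathcal E_j$ we have $f(B_j)\le f(A)+g\theta$. So (1) and (5) imply
$$\sum_{o\in O}a_o\,\omega_o(\emptyset)\ge\mathbb E\Big[\mathbf 1_{\mathcal E_j}\sum_{o\in O}\big(\omega_o(B_j)-3\lambda\big)\Big]\ge\frac{\mathrm{OPT}}3.\tag{6}$$

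Suppose that $\mathcal F_{j,o}$ holds and $x_j=o$. For each dyadic $I\ni j$,
$$f(A\cup x_I)>f(A\cup x_{I\setminus\{j\}})+3\lambda\ge f(A\cup x'_I)-\theta+2\lambda\ge f(A\cup x'_I)+\lambda .$$
Thus $o$ is reported. Such an $o$ is heavy while all other draws are light, so these events are disjoint for different $j$. One trial therefore reports $o$ with probability at least $ga_o/n$, and
$$\Pr(o\in W)\ge1-e^{-pa_o}\ge pa_o/2.$$
By (1) and (6), $\mathbb Ef(O\cap W)\ge p\,\mathrm{OPT}/6$. LinearSeq then returns expected value at least $(1-1/s)\,p\,\mathrm{OPT}/42$.

In both cases the conditional expected value is at least $p\,\mathrm{OPT}/210$. Removing the conditioning multiplies this by $1-O(1/s)$, and the limits subtract $e^{-\Omega(\sqrt n)}\mathrm{OPT}$. Since $n$ is large and $p\ge1/n$, the theorem follows. ∎

## 5 A Matching Lower Bound

**Theorem 3.** *Let $0<\alpha\le1$ and $k\le\alpha n/6$. Suppose a randomized algorithm for SMCC has ratio $\alpha$ and makes at most $q$ expected queries on every instance. Then*
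$$q\ge\max\Big\{\frac{\alpha^3n}{1024\pi^2},\ \frac{\alpha^2n}{6k}\Big\}.$$
*The first bound holds even if the algorithm is only required to handle additive functions.*

### 5.1 Adaptive Subset Sums under Bounded Noise

Consider a deterministic algorithm with measurable rules. It adaptively queries subset sums of a vector $x\in\mathbb R^n$, never repeats a query, and outputs a set $U(x)$ of at most $k$ coordinates. Let $\Pi=\Pi(x)$ be the orthogonal projection onto the span of the indicator vectors of its queries.

A *cell* is the set of all $x$ that lead to a given sequence of queries and a given output. There are finitely many cells, and $\Pi$ is constant on each. A cell is invariant under translation by any vector in the kernel of its $\Pi$, because such a translation changes no answer.

Draw $x$ from the product density
$$\varphi(x)=\prod_{l=1}^n\frac8{3\pi}\cos^4x_l\quad\text{on }(-\pi/2,\pi/2)^n,$$
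extended by zero. This is a $C^3$ function on $\mathbb R^n$. Put
$$\xi_l=-\partial_l\ln\varphi=4\tan x_l,\qquad h_l=\partial_l\xi_l=\frac4{\cos^2x_l}=4+\frac{\xi_l^2}4 .$$
Both $\xi_l^2$ and $h_l$ have finite expectation.

Suppose a set $\Omega$ is invariant under translation by all multiples of $z$. For a compactly supported $C^1$ function $H$, the integral $\int_\Omega H(x+tz)\,dx$ does not depend on $t$. Hence $\int_\Omega\partial_zH=0$. Taking $H=\varphi$ and $H=\varphi\xi_l$ gives two identities of Stein type:
$$\mathbb E[\mathbf 1_\Omega\langle z,\xi\rangle]=0,\qquad\mathbb E[\mathbf 1_\Omega\,\xi_l\langle z,\xi\rangle]=z_l\,\mathbb E[\mathbf 1_\Omega h_l].\tag{7}$$

Let $\bar q$ be the expected number of queries for $x\sim\varphi$. The quantities $h_l$ are unbounded, and an adaptive algorithm might try to concentrate on the coordinates where they are large. The next lemma shows that this gains only a constant factor.

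**Lemma 9.** $\ \mathbb E\|\Pi\xi\|^2=\mathbb E\sum_l\Pi_{ll}h_l\le16\,\bar q$.

*Proof.* Write $B=\mathbb E\sum_l\Pi_{ll}h_l$ and $K=\mathbb E\sum_l\Pi_{ll}\xi_l^2$. Both are finite.

Apply Gram–Schmidt to the queries in order. This gives vectors $v_1,v_2,\dots$, where $v_j=0$ if query $j$ is linearly dependent on the earlier ones or is not made. The first $j$ queries are determined by the first $j-1$ answers. So the set of $x$ on which they take given values is invariant along $v_j$. By (7),
$$\mathbb E\langle v_j,\xi\rangle^2=\mathbb E\sum_lv_{jl}^2h_l.$$
Summing over $j$ gives $\mathbb E\|\Pi\xi\|^2=B$.

Next apply (7) on each cell with $z=(I-\Pi)e_l$. Multiply by $\Pi_{ll}$, which is constant on the cell, and sum over the cells:
$$\mathbb E\big[\Pi_{ll}\,\xi_l\,(\xi_l-(\Pi\xi)_l)\big]=\mathbb E\big[\Pi_{ll}(1-\Pi_{ll})h_l\big].$$
Sum over $l$, and use $0\le\Pi_{ll}\le1$:
$$K\le B+\mathbb E\sum_l\Pi_{ll}\,\xi_l(\Pi\xi)_l\le B+\frac K2+\frac12\,\mathbb E\|\Pi\xi\|^2 .$$
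Thus $K\le3B$. On the other hand, $h_l=4+\xi_l^2/4$ gives
$$B=4\,\mathbb E\operatorname{tr}\Pi+K/4\le4\bar q+3B/4.$$
Hence $B\le16\bar q$. ∎

**Lemma 10.** *For every $\mu>0$,*
$$\sum_{i=1}^n\Pr_{x\sim\varphi}\big(i\in U(x+\mu e_i)\big)\le\tfrac32k+64\mu^2\bar q .$$

*Proof.* Fix $i$, and put
$$d=\mu\Pi e_i,\qquad F_i=\langle\xi,d\rangle=\mu(\Pi\xi)_i,\qquad Q_i=\sum_lh_ld_l^2 .$$
We have $\mathbb E\xi_i=0$. By (7), also $\mathbb E\langle(I-\Pi)e_i,\xi\rangle=0$. So $\mathbb EF_i=0$. Since $\sum_i\Pi_{li}^2=\Pi_{ll}$, Lemma 9 gives
$$\sum_i\mathbb EF_i^2=\sum_i\mathbb EQ_i\le16\mu^2\bar q.\tag{8}$$

If $Q_i\le1$, then $|d_l|\le\frac12\cos x_l$ for each $l$. On the segment from $x_l$ to $x_l-d_l$, the cosine is then at least $\frac12\cos x_l$. So the second derivative of $-4\ln\cos$ is at most $4h_l$ there. Taylor's theorem yields
$$\frac{\varphi(x-d)}{\varphi(x)}\ge e^{F_i-2Q_i}\ge1+F_i-2Q_i.\tag{9}$$

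Each cell $\Omega$ is invariant under translation by $\mu(I-\Pi)e_i$. Therefore
$$\Pr(x+\mu e_i\in\Omega)=\int_\Omega\varphi(x-\mu e_i)\,dx=\int_\Omega\varphi(x-d)\,dx .$$
Let $\mathcal B$ be the event that $i\in U(x)$ or $Q_i>1$. Sum over the cells whose output avoids $i$, and apply (9):
$$\Pr\big(i\notin U(x+\mu e_i)\big)\ge\mathbb E\big[(1-\mathbf 1_{\mathcal B})(1+F_i-2Q_i)\big]\ge1-\Pr(\mathcal B)-\mathbb E[\mathbf 1_{\mathcal B}F_i]-2\,\mathbb EQ_i .$$
Now $\mathbf 1_{\mathcal B}F_i\le(\mathbf 1_{\mathcal B}+F_i^2)/2$, and $\Pr(\mathcal B)\le\Pr(i\in U(x))+\mathbb EQ_i$. Hence
$$\Pr\big(i\in U(x+\mu e_i)\big)\le\tfrac32\Pr(i\in U(x))+\tfrac72\,\mathbb EQ_i+\tfrac12\,\mathbb EF_i^2 .$$
Sum over $i$, using $|U(x)|\le k$ and (8). ∎

### 5.2 Proof of the Lower Bound

*Proof of Theorem 3.* **First bound.** Let $\mu=2\pi/\alpha$. Draw $x\sim\varphi$ and independent uniform indices $i_1,\dots,i_k$. Let $f$ be additive, with weights
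$$w_l=\frac{x_l+\pi/2}{\mu}+|\{j:i_j=l\}| .$$
The first term lies in $(0,\alpha/2)$. So $f$ is monotone, $\mathrm{OPT}\ge k$, and the output $U$ satisfies
$$\alpha k\le\mathbb Ef(U)\le\alpha k/2+k\Pr(i_1\in U).$$

Fix $i_2,\dots,i_k$ and the random bits of the algorithm. A value query is then equivalent to a subset sum of $x+\mu e_{i_1}$. Extend the algorithm to all of $\mathbb R^n$ by letting it output $\emptyset$ on any sequence of answers for which it is undefined. The unshifted vector $x$ also describes a valid additive instance. So $\bar q$, averaged over what we fixed, is at most $q$. By Lemma 10,
$$\frac\alpha2\le\Pr(i_1\in U)\le\frac{3k}{2n}+\frac{256\pi^2q}{\alpha^2n}.$$
Since $3k/(2n)\le\alpha/4$, the first bound follows.

**Second bound.** Let
$$f_0(S)=\min\Big\{1,\frac{\alpha|S|}{2k}\Big\},\qquad f_o(S)=\min\Big\{1,\frac{\alpha|S|}{2k}+\mathbf 1[o\in S]\Big\}.$$
Run the algorithm on $f_0$. Let $H$ be the union of its output and all its queries of size less than $2k/\alpha$. Then $\mathbb E|H|\le k+2kq/\alpha$. If $o\notin H$, the run on $f_o$ is identical. It returns value at most $\alpha/2$, while the optimum is 1. Averaging over a uniform $o$ gives
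$$\alpha\le\frac\alpha2+\frac kn+\frac{2kq}{\alpha n},$$
and the second bound follows. ∎

### 5.3 The Optimal Tradeoff

**Theorem 4.** *There is an absolute constant $C$ such that the following holds whenever $C\sqrt{nk\ln n}\le q\le n$. The best ratio for SMCC achievable with $q$ expected queries is*
$$\Theta(\rho),\qquad\text{where}\quad\rho=\min\big\{(q/n)^{1/3},\ (kq/n)^{1/2}\big\},$$
*with absolute hidden constants. Ratio $\Omega(\rho)$ is achieved in four MR rounds with $O(\log n)$ adaptivity, on any number $\ell$ of machines with $k\le c_0n/(\ell^2\ln n)$.*

*Proof.* Apply Theorem 2 with $p=c\rho$, for a small absolute constant $c$. For large $C$, the standing assumption holds with $\ell=1$, we have $p\ge1/n$, and the number of queries is $O(c^2q+s)\le q$.

Conversely, suppose ratio $\alpha$ is achievable. If $\alpha\ge6k/n$, Theorem 3 gives $\alpha=O(\rho)$. Otherwise $\alpha<6k/n\le6q/n\le6\rho$. ∎

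## 6 Discussion and Conclusion

For SMCC, a constant number of MR rounds and logarithmic adaptivity cost at most a constant factor in the ratio, for every query budget in the range of Theorem 4. Nearly the optimal ratio is available under the same restrictions with fewer queries than elements.

Several questions remain. Theorem 1 requires $k\ge\varepsilon^{-4}$, and we do not know whether $n$ queries suffice for every $k$. We have not determined the best constant in front of $n$ as the ratio tends to $1-1/e$. Theorem 4 does not cover budgets below $C\sqrt{nk\ln n}$. Finally, our guarantees hold in expectation, the constants are not optimized, and the algorithms have not been evaluated empirically.

## Appendix A: Concentration Bounds

**Chernoff bounds.** Let $X$ be a sum of independent binary variables with mean $\mu$, and let $0\le\eta\le1$. Then $\Pr(X\ge(1+\eta)\mu)\le e^{-\eta^2\mu/3}$ and $\Pr(X\le(1-\eta)\mu)\le e^{-\eta^2\mu/2}$. The first bound also holds when $\mu$ is only an upper bound on the mean.

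**McDiarmid's inequality** (McDiarmid, 1989). Let $F$ be a function of $N$ independent variables, and suppose that changing one variable changes $F$ by at most $\theta>0$. Then $\Pr(F-\mathbb EF\ge\lambda)\le\exp(-2\lambda^2/(N\theta^2))$ for all $\lambda\ge0$.
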